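# Convex Federated Learning with Missing Classes: Round Complexity up to Constants, and a Separation from Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. proposed the earth mover's distance (EMD) between label distributions as a measure of how hard non-IID data is for federated learning. We determine what the best training algorithm can achieve in the convex version of their model. Class losses are convex and $\lambda$-smooth, and the population loss has a minimizer of norm at most $D$. Each client can query exactly the losses of the classes it holds, with any query budget independent of the dimension.

For every assignment in which no client holds all classes, the optimal worst-case excess loss after $R$ rounds is $\Theta(\Gamma\lambda D^2/R^2)$, once $R$ exceeds a threshold of order $\log\log(1/\Gamma)$. Here $\Gamma$ is a geometric quantity defined by products of orthogonal projections, and the hidden constants are absolute. The lower bound covers all randomized algorithms. The upper bound is an existence result.

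When every set of $s$ out of $C$ equally likely classes is held by one client, $\Gamma=\Theta(\mathrm{EMD}/s)$. On the same assignment, quadratic losses can be solved to error $O(\lambda D^2/(sR)^2)$ whatever the EMD, which is optimal among linear-span methods. Quadratics can therefore be polynomially easier than general smooth convex losses.

## 1 Introduction

Devices that train a shared model often hold examples from only a few classes. Zhao et al. [1] showed that this can sharply reduce the accuracy of $FedAvg$ [2], and that two classes per client are much better than one. They bounded the divergence from centralized training in terms of EMD, found experimentally that EMD predicts accuracy, and proposed to lower it by sharing data. These findings concern one algorithm. They leave open how much of the damage is unavoidable, and whether EMD measures that part.

Communication lower bounds address the first question. Arjevani and Shamir [3] proved that the error after $R$ rounds can be $\Omega(\delta D^2/R^2)$ when client Hessians differ by $\delta$. Kovalev et al. [4] and Jiang et al. [5] gave matching algorithms. Woodworth [6] and Patel et al. [7] proved related bounds for heterogeneous stochastic problems. These results are tight over classes of functions defined by similarity, but they do not give the complexity of a particular assignment of labels. Closest to our setting, Lee et al. [8] studied convex functions allocated at random, $n$ per machine. For condition number $\kappa$ and a class of first-order methods, they obtained $\sqrt{\kappa/n}$ rounds up to logarithmic factors, including factors in the number of machines. The smooth hard instances in this literature are built from Nesterov's quadratic chain [9].

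In Section 2 we give tight rates for $s$ classes per client. They show that no quadratic construction can give the right lower bound there when $C\gg s\gg1$. In Section 3 we characterize every assignment up to absolute constants, with no loss in the number of clients or classes, and compare the answer with EMD. In Section 4 we describe the matching algorithm and the worst-case value of a shared dataset. All results concern worst-case training loss for convex models.

Several tools are borrowed. Hiding a chain by a random rotation follows [6, 10], and smoothing a maximum of shifted affine functions follows [11]. Our use of a norm bound to shield a hidden direction is related to the wall function of [12]. The new ingredients are the quantity $\Gamma$, the two reductions showing that it determines the rate, and the constructions that evaluate it.

## 2 Training on $s$-Class Non-IID Data

### 2.1 Setup

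Class $y\in[C]$ has probability $p(y)>0$ and expected loss $f_y:\mathbb R^d\to\mathbb R$. As in [1], we work directly with the population loss
$$F=\sum_y p(y)f_y .$$
An *instance* consists of convex $f_y$ with $\lambda$-Lipschitz gradients, such that $F$ has a minimizer $w^*$ with $\|w^*\|\le D$.

Client $k\in[K]$ has a label distribution $p^{(k)}$ with support $S_k$, and $\mathrm{EMD}_k=\sum_y|p^{(k)}(y)-p(y)|$. We say that $k$ *holds* the classes in $S_k$. We call $(p,S_1,\dots,S_K)$ a *partition*, although the sets may overlap. Throughout, every class has a holder and no client holds all classes. Such a client could minimize $F$ alone by reweighting.

In each round, every client makes at most $T$ adaptive queries. A query by client $k$ at $w$ returns $f_y(w)$ and $\nabla f_y(w)$ for all $y\in S_k$. All queries and answers become public at the end of the round. After $R$ rounds the algorithm outputs $\hat w$. The optimal error is
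$$\mathcal E(R)=\inf_T\ \sup_d\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \mathbb E\,[F(\hat w)-F(w^*)].$$
Algorithms may be randomized and may query any point. An algorithm is *linear-span* if every query, and the output, lies in the span of the gradients available when it is chosen.

### 2.2 Results

The *$s$-class partition*, for $1\le s<C$, has uniform $p$ and one client for each set of $s$ classes, with uniform labels on that set. It is the many-client version of the 1-class and 2-class settings of [1]. Every client has $\mathrm{EMD}=2(1-s/C)$.

**Proposition 2.1.** *On the $s$-class partition:*

*(a) For $R\ge 6+4\lceil\log_2\log_2(24s^2)\rceil$,*
$$\mathcal E(R)=\Theta\Big(\frac{\mathrm{EMD}}{s}\cdot\frac{\lambda D^2}{R^2}\Big).$$
*The lower bound holds for all $R\ge1$.*

*(b) For quadratic class losses, a linear-span algorithm achieves error $2\lambda D^2/(sR)^2$. Every linear-span algorithm has error at least $\lambda D^2/(1600s^2R^2)$ on some quadratic instance.*

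The proof is in Appendix A.5. Table 1 shows the two extremes.

**Table 1.** Order of the optimal error, in units of $\lambda D^2/R^2$.

| Number of classes | EMD | Convex losses | Quadratic losses (linear-span) |
|---|---|---|---|
| $C=s+1$ | $2/(s+1)$ | $1/s^2$ | $1/s^2$ |
| $C\ge 2s$ | between 1 and 2 | $1/s$ | $1/s^2$ |

For least squares, the rate is the same whether a client's $s$ classes are nearly all of the data or a negligible part of it. When $C\ge 2s$, general convex losses need order $\sqrt s$ times as many rounds as least squares to reach a small target error.

## 3 Round Complexity due to Non-IID Data

### 3.1 Mathematical demonstration

Suppose that a client explores until it has found a subspace that all of its gradients preserve. Orthogonal projection onto this subspace cannot increase the loss of any class it holds. Hence $f_y$ does not increase if we project $w^*$ repeatedly onto the subspaces of holders of $y$, or if we average the resulting points. Different classes reach different points in this way. The following quantity measures how far apart they must remain.

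A *configuration* consists of a real Hilbert space $H$, a unit vector $z\in H$, and orthogonal projections $P_1,\dots,P_K$ on $H$. The *orbit* of class $y$ is
$$O_y=\{P_{k_m}\cdots P_{k_1}z:\ m\ge1,\ \text{each }k_i\text{ holds }y\}.$$
The *spread* of the configuration is
$$\gamma=\inf_{q_y\in\operatorname{conv}O_y}\ \sum_y p(y)\|q_y-\bar q\|^2,\qquad \bar q=\sum_y p(y)q_y. \tag{1}$$
The *projection divergence* $\Gamma$ of the partition is the supremum of $\gamma$ over all configurations. Clearly $\Gamma\le1$. Proposition 3.5(d), applied to single classes, gives $\Gamma>0$.

**Theorem 3.1.** *For every partition,*
$$\mathcal E(R)\ \ge\ \frac{\Gamma\lambda D^2}{1300\,R^2}\qquad\text{for all }R\ge1,$$
*and*
$$\mathcal E(R)\ \le\ \frac{5000\,\Gamma\lambda D^2}{R^2}\qquad\text{for all }R\ge6+4\lceil\log_2\log_2(2/\Gamma)\rceil .$$
*The upper bound is attained by a deterministic algorithm.*

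The proof occupies Appendices A.1–A.3. We add three remarks.

**Remark 3.2.** The definition of $\Gamma$ involves no losses and no round count. The theorem therefore reduces the complexity over many rounds to a single geometric question.

**Remark 3.3.** Independence from $K$ matters. The $s$-class partition with $C\ge2s$ has $\log_2K\ge s$. Losing a factor $\log K$ in the error would erase the whole gap in Table 1.

**Remark 3.4.** Replacing convex hulls by affine hulls in (1) defines the *affine spread*, which is at most the spread. A finite-dimensional configuration with affine spread $\gamma$ gives a quadratic instance on which every linear-span algorithm has error at least $\gamma\lambda D^2/(20R^2)$ (Appendix A.1).

### 3.2 Evaluation on Concrete Partitions

#### 3.2.1 Projection divergence vs. correlation

Consider a joint distribution of $(k,y)$ that is supported on pairs with $y\in S_k$ and has label marginal $p$. Its *maximal correlation* $\rho$ [13] is the $L^2$ operator norm of $\varphi\mapsto\mathbb E[\varphi(y)\mid k]$ on mean-zero functions.

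Call a partition *symmetric* if $p$ is uniform and some group permutes clients and classes, preserves the relation $y\in S_k$, and is transitive on the pairs satisfying it. The $s$-class partition is symmetric.

**Proposition 3.5.**

*(a) $\Gamma\le\min_k\mathrm{EMD}_k/2$.*

*(b) $\Gamma\le\rho^2/4$ for every joint distribution as above.*

*(c) For a symmetric partition with the uniform distribution on its pairs, $\Gamma\ge\rho^2/12$.*

*(d) Let $G_1,\dots,G_m$ be disjoint nonempty sets of classes such that every $S_k$ is disjoint from some $G_j$. Then some finite-dimensional configuration has affine spread at least $\big(\pi^2\sum_j1/p(G_j)\big)^{-1}$.*

The proof is in Appendix A.4. Parts (b) and (c) determine $\Gamma$ within a factor of three for every symmetric partition.

This improves on what Hessian similarity gives. On the $s$-class partition, take $f_y(w)=\lambda w^2/2$ for $\lfloor C/2\rfloor$ classes and $f_y=0$ for the others. The root-mean-square Hessian dissimilarity is then $\delta=\Theta(\rho\lambda)$. The guarantees of [4, 5] therefore give no worst-case rate better than $\rho\lambda D^2/R^2$, whereas the optimum is of order $\rho^2\lambda D^2/R^2$.

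#### 3.2.2 Projection divergence vs. EMD

Table 2 compares three families with uniform $p$.

- In the *private* partition, each of two clients has exclusive classes of mass $\mathrm{EMD}/2$. The remaining classes are split equally between them.
- In the *cyclic* partition, client $k$ is uniform on $k,\dots,k+s-1$ modulo $C$. This is an instance of the shifting procedure used in [1].
- The $s$-class partition is the one from Section 2.2.

**Table 2.** Bounds on $\Gamma$, proved in Appendix A.5.

| Partition | Lower bound | Upper bound |
|---|---|---|
| Private | $\mathrm{EMD}/40$ | $\mathrm{EMD}/2$ |
| Cyclic | $\mathrm{EMD}^2/711$ | $\mathrm{EMD}^2/4$ |
| $s$-class | $\mathrm{EMD}/(24s)$ | $\mathrm{EMD}/(4s)$ |

By the first row, an error bound stated through EMD alone cannot be better than linear in EMD. By the last row, $\Gamma$ can be arbitrarily small while $\mathrm{EMD}=1$. Thus EMD bounds the unavoidable cost of label skew from above, but does not determine it.

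## 4 Matching Algorithm and Shared Data

### 4.1 Motivation

The subspace known to all clients grows from round to round, and its increments are mutually orthogonal. The disagreements in (1) that come from different rounds are therefore orthogonal too. Averaging over $m$ rounds leaves a squared disagreement of at most $\Gamma D^2/m^2$. This is the source of the accelerated rate.

### 4.2 Exploration Strategy

The algorithm has three stages.

1. All clients query the origin and recenter their class losses by affine terms. This changes $F$ only by a constant.
2. For $R-2$ rounds, they evaluate a fixed finite list of expressions built from linear combinations and class gradients.
3. They evaluate $F$ at the resulting points and return the best one.

Appendix A.3 shows that one list works for all instances in all dimensions. The argument uses compactness and gives no explicit bound on the length of the list.

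### 4.3 Data Sharing

A "class" in our model can be any block of training data. We can therefore add a globally shared dataset, as proposed in [1], and count it in the objective.

**Proposition 4.1.** *Add new classes of total mass $\theta<1$, held by every client, and multiply the old masses by $1-\theta$. Then $\Gamma$ is multiplied by exactly $1-\theta$.*

The proof is in Appendix A.6. The shared losses here are arbitrary. In our model, a small shared dataset can improve the optimal worst-case rate by more than a constant only under a further assumption, such as its being a representative sample.

## 5 Conclusion

For smooth convex class losses, the projection divergence determines the optimal error of every partition up to absolute constants, after a doubly logarithmic number of rounds. It is comparable to the squared maximal correlation on symmetric partitions, and it can be much smaller than EMD. On the $s$-class partition, least squares can be polynomially easier than the general convex problem. Computing $\Gamma$ for an arbitrary partition, and attaining it with modest local work, remain open.

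## References

[1] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, V. Chandra. Federated learning with non-IID data. arXiv:1806.00582, 2018.

[2] H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[4] D. Kovalev et al. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.

[5] X. Jiang, A. Rodomanov, S. U. Stich. Stabilized proximal-point methods for federated optimization. NeurIPS, 2024.

[6] B. Woodworth. The minimax complexity of distributed optimization. arXiv:2109.00534, 2021.

[7] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.

[8] J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

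[9] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[11] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[13] A. Rényi. On measures of dependence. Acta Math. Acad. Sci. Hungar., 1959.

[14] J. E. Hutchinson. Fractals and self similarity. Indiana Univ. Math. J., 1981.

[15] S. Heinrich. Ultraproducts in Banach space theory. J. Reine Angew. Math., 1980.

[16] L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory, 1979.

[17] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

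[18] B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.

## A Appendix

By rescaling, $\mathcal E(R)$ is proportional to $\lambda D^2$, so we may fix convenient values of $\lambda$ and $D$. We write $\mathbb E_y$ for $\sum_yp(y)$.

### A.1 A hard instance from a configuration

**Lemma A.1.** *Let a configuration have spread $\gamma>0$, and let $R\ge1$. There are a Hilbert space $\mathcal H$, a unit vector $w^*$, closed convex sets $Q_y\ni w^*$, and closed subspaces $V_{r,k}\subseteq V_{\rm out}$ ($r\le R$, $k\le K$) with the following properties for $f_y=\frac12\operatorname{dist}(\cdot,Q_y)^2$:*

1. *$V_{r,k}\subseteq V_{r+1,l}$ for all $k,l$ and $r<R$.*
2. *$\nabla f_y(V_{r,k})\subseteq V_{r,k}$ whenever $y\in S_k$.*
3. *$F\ge\gamma/(20R^2)$ on $V_{\rm out}$.*

*If $\gamma$ is instead the affine spread, the same holds with affine $Q_y$. If $H$ is finite-dimensional, so is $\mathcal H$.*

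*Proof.* "Hull" means convex or affine hull, according to the case.

**Separating functionals.** The families $(q_y-\bar q)_y$ with $q_y\in\operatorname{hull}O_y$ form a convex subset of $L^2(p;H)$. Let $(\psi_y)$ be the minimum-norm point of its closure, divided by $\sqrt\gamma$. Then
$$\mathbb E_y\psi_y=0,\qquad \mathbb E_y\|\psi_y\|^2=1,\qquad \mathbb E_y\langle\psi_y,q_y\rangle\ge\sqrt\gamma$$
for all such $q_y$. Hence each $c_y=\inf_{q\in\operatorname{hull}O_y}\langle\psi_y,q\rangle$ is finite, and $\mathbb E_yc_y\ge\sqrt\gamma$.

In the affine case, $\langle\psi_y,\cdot\rangle$ is bounded below on an affine set, so it is constant there. In both cases $c_y$ equals the infimum over $O_y$, and so $|c_y|\le\|\psi_y\|$.

**Construction.** Let $\mathcal H=(H\oplus\mathbb R)^R$, with blocks $(u_r,a_r)$.

- Every block of $w^*$ is $(z,1)$. We normalize at the end.
- The vector $w^{r,q}$ has blocks $(z,1)$ before position $r$, block $(q,0)$ at position $r$, and zeros afterwards.
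- $Q_y$ is the closed hull of $w^*$ and all $w^{r,q}$ with $r\le R$ and $q\in O_y$.
- $V_{r,k}$ consists of the vectors with $u_r\in\operatorname{range}P_k$, $a_r=0$, and all later blocks zero.
- $V_{\rm out}=\{a_R=0\}$.

Property 1 is immediate.

**Property 2.** Let $\Pi$ be the projection onto $V_{r,k}$, with $y\in S_k$. It fixes $w^{r',q}$ for $r'<r$ and sends $w^{r,q}$ to $w^{r,P_kq}$. It sends every other generator of $Q_y$ to $w^{r,P_kz}$. Thus $\Pi Q_y\subseteq Q_y$.

Let $w\in V_{r,k}$, and let $v$ be its nearest point in $Q_y$. Then $\Pi v\in Q_y$ is at least as close to $w$, so $v=\Pi v$. Hence $\nabla f_y(w)=w-v\in V_{r,k}$.

**Property 3.** Define the linear functional
$$\Psi_y(w)=\sum_{r=1}^R\langle\psi_y,u_r-a_rz\rangle+c_ya_R .$$
We have $\Psi_y(w^*)=c_y$ and $\Psi_y(w^{r,q})=\langle\psi_y,q\rangle$. In both cases, therefore, $\Psi_y\ge c_y$ on $Q_y$. Moreover $\|\Psi_y\|^2\le(2R+3)\|\psi_y\|^2\le5R\|\psi_y\|^2$.

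For $w\in V_{\rm out}$ we have $\mathbb E_y\Psi_y(w)=0$, and so
$$\sqrt\gamma\le\mathbb E_y[c_y-\Psi_y(w)]\le\mathbb E_y\big[\|\Psi_y\|\operatorname{dist}(w,Q_y)\big]\le\sqrt{10R\,F(w)} .$$
Dividing $w^*$ and all $Q_y$ by $\|w^*\|=\sqrt{2R}$ gives property 3. ∎

By properties 1 and 2, client $k$ in a linear-span algorithm stays in $V_{r,k}$ during round $r$. The output therefore lies in $V_{\rm out}$. Squared distance to an affine set is quadratic, which proves Remark 3.4.

### A.2 Proof of the lower bound in Theorem 3.1

Take the convex instance of Lemma A.1 and put $\tau=\gamma/(20R^2)$. Fix $T$ and let $N=RT+1$. We construct a random finite-dimensional instance with $\lambda=4$ and $D=2$ on which every algorithm has expected error at least $\tau/4$. This gives $\mathcal E(R)\ge\gamma\lambda D^2/(1280R^2)$, and we then let $\gamma$ approach $\Gamma$.

**Step 1: affine pieces.** Let $g_y=f_y+\frac\tau8\|\cdot\|^2$, which still satisfies property 2. Let $B$ be the ball of radius 2 in $\mathcal H$, and let $\Pi_B$ be the projection onto it. The map $\nabla g_y$ is 2-Lipschitz and has norm at most 4 on $B$.

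A *piece* of class $y$ with *base* $b\in B$ is a lifted tangent plane
$$\ell_b(u)=g_y(b)+\langle\nabla g_y(b),u-b\rangle+\epsilon_b,\qquad \epsilon_b>0 .$$
We require $\epsilon_b\le\frac\tau8\operatorname{dist}(b,V_{r,k})^2$ for each of the finitely many $V_{r,k}$ that do not contain $b$. Strong convexity then gives
$$\ell_b\le g_y+\epsilon_b\ \text{ everywhere},\qquad \ell_b\le g_y\ \text{ on each }V_{r,k}\not\ni b. \tag{2}$$

We choose finitely many pieces at each *level* $n=1,\dots,N$, starting from $\eta_0=\tau/8$. Let $E_{n-1}$ be the span of the slopes of all pieces of level below $n$, over all classes, with $E_0=\{0\}$. Let $X$ be the ball of radius 3 in this finite-dimensional space. For each $y$, consider the map
$$U\longmapsto\Pi_B\Big(X-\tfrac14\,\overline{\operatorname{conv}}\big(\{0\}\cup\nabla g_y(U)\big)\Big).$$
It acts on the nonempty compact subsets of $B$, because closed convex hulls of compact sets are compact. It is a $\frac12$-contraction in the Hausdorff metric, so it has a fixed point $U_{y,n}$, as in [14]. The vectors subtracted from $X$ have norm at most 1, and therefore
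$$B\cap\Big(E_{n-1}-\tfrac14\operatorname{conv}\big(\{0\}\cup\nabla g_y(U_{y,n})\big)\Big)\subseteq U_{y,n}. \tag{3}$$

For every $b\in U_{y,n}$, take a piece with $\epsilon_b\le\eta_{n-1}$. It exceeds $g_y$ in a neighborhood of $b$. By compactness, finitely many of these pieces have a maximum that exceeds $g_y$ on all of $U_{y,n}$. These are the level-$n$ pieces of class $y$. Choose $\eta_n\in(0,\eta_{n-1}]$ such that, for all $y$,
$$\max_{\text{level-}n\text{ pieces of }y}\ell\ \ge\ g_y+2\eta_n\quad\text{on }U_{y,n}. \tag{4}$$

**Step 2: the random instance.** Let $m_y$ be the maximum of all pieces of class $y$. It depends only on the component of its argument in $E=E_N$. Let $J:E\to\mathbb R^d$ be a uniformly random linear isometry, and define
$$\tilde f_y(x)=\min_{u\in\mathbb R^d,\ \|u\|\le2}\big\{m_y(J^\top u)+2\|x-u\|^2\big\}. \tag{5}$$
This Moreau envelope is convex and 4-smooth. Its gradient is $4(x-u)$, where $u$ is the minimizer in (5).

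The average $\tilde F$ is coercive. Its minimizers have norm at most 2, since each is an average of such points $u$. Let $w_E^*$ be the component of $w^*$ in $E$. Taking $x=u=Jw_E^*$ and using (2) gives
$$\min\tilde F\le\tau/8+\eta_0=\tau/4. \tag{6}$$

**Step 3: locating the minimizer in (5).** Fix $\zeta>0$ such that $24\zeta<\eta_N$ and $\sqrt{2\tau}-5\zeta\ge\sqrt{15\tau/8}$.

*Claim.* Suppose that $\|J^\top x-x_0\|\le\zeta\|x\|$ for some $x_0\in E_{n-1}$. Let $u$ solve (5) with $m_y$ replaced by the maximum of any nonempty set of its pieces of level at most $n$. Then some $u'\in U_{y,n}$ satisfies $\|u'-J^\top u\|\le3\zeta$ and lies in the span of $x_0$ and the slopes of those pieces.

The optimality condition gives $u=t(x-Jv/4)$, where $t\in(0,1]$ and $v$ is a convex combination of those slopes. In particular $\|tx\|\le3$. Put $u'=\Pi_B\big(t(x_0-v/4)\big)$. The map $\Pi_B$ scales its argument by a factor in $(0,1]$, and slopes of level below $n$ lie in $E_{n-1}$. Hence (3) gives $u'\in U_{y,n}$. Finally, $J^\top u\in B$ and $\Pi_B$ is nonexpansive, so $\|u'-J^\top u\|\le t\zeta\|x\|\le3\zeta$. This proves the claim.

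**Step 4: a surrogate run.** Fix the algorithm's random seed. Give the $i$-th query of client $k$ in round $r$ the index $n=(r-1)T+i$. Call a piece *admissible* for this query if its level is at most $n$ and its base lies in $V_{r,k}$.

By (2), every inadmissible piece is at most $g_y+\eta_n$ on $V_{r,k}$. By (4), at every point of $U_{y,n}\cap V_{r,k}$, some admissible piece exceeds all inadmissible ones by at least $\eta_n$. This set contains 0, so admissible pieces exist.

In the *surrogate run*, each query is answered using (5) with admissible pieces only. By property 2, their slopes lie in $E_n\cap V_{r,k}$. By property 1 and induction, the query $x$ depends on $J$ only through its restriction to $W=E_{n-1}\cap V_{r,k}$. The same holds for the output, with $n=N$ and $W=E_{N-1}\cap V_{\rm out}$.

Let $x_0$ be the projection of $J^\top x$ onto $W$. Given $J|_W$, the rest of $J$ is a uniformly random isometry into $(JW)^\perp$. Markov's inequality gives
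$$\Pr\big[\|J^\top x-x_0\|>\zeta\|x\|\big]\le\frac{\dim E}{(d-\dim E)\,\zeta^2}.$$
For large $d$, with probability at least $1/2$, this happens for none of the at most $KRT$ queries and not for the output. We work on that event.

Apply the claim to a query, with its admissible pieces. It gives $u'\in U_{y,n}\cap V_{r,k}$. Pieces are 4-Lipschitz and $24\zeta<\eta_n$, so the inadmissible pieces are strictly inactive near $J^\top u$. Hence $u$ is a local minimizer, and by convexity the global minimizer, of the true problem (5). The true value and gradient thus equal the surrogate ones. By induction the two runs coincide.

**Step 5: the output.** Let $x$ be the output, and let $tx$ be its projection onto the ball of radius 2. For each $y$, apply the claim with $n=N$ and all pieces, obtaining $u_y$ and $u'_y$. Put $\alpha_y=\operatorname{dist}(u'_y,Q_y)$ and $\beta_y=\|x-u_y\|$.

By (4), $m_y(J^\top u_y)\ge g_y(u_y')+2\eta_N-12\zeta\ge\alpha_y^2/2$. Therefore
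$$\tilde f_y(x)\ge\tfrac12\alpha_y^2+2\beta_y^2\ge\tfrac25(\alpha_y+\beta_y)^2 .$$
We also have $\|tx-u_y\|\le\beta_y$ and $\|J^\top tx-tx_0\|\le2\zeta$. Hence
$$\operatorname{dist}(tx_0,Q_y)\le\alpha_y+\beta_y+5\zeta .$$
Since $tx_0\in V_{\rm out}$, property 3 and Minkowski's inequality give
$$\tilde F(x)\ge\tfrac25(\sqrt{2\tau}-5\zeta)^2\ge3\tau/4 .$$
By (6), the error is at least $\tau/2$ with probability at least $1/2$. Averaging over the seed, some fixed $J$ gives expected error at least $\tau/4$. ∎

### A.3 Proof of the upper bound in Theorem 3.1

Let $\lambda=D=1$. After a first round of queries at 0, replace $f_y$ by
$$f_y-f_y(0)-\langle\nabla f_y(0)-\nabla F(0),\cdot\rangle .$$
Clients can simulate queries to these losses, and $F$ changes only by a constant. We may thus assume $f_y(0)=0$ and $\|\nabla f_y(0)\|\le1$.

Define countable sets of formal expressions, starting from $\mathcal T_0=\{0\}$.

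- $\mathcal T_{r,k}$ is generated from $\mathcal T_{r-1}$ by rational linear combinations and the maps $\nabla f_y$, $y\in S_k$.
- $\mathcal T_r$ consists of the rational linear combinations of elements of $\bigcup_k\mathcal T_{r,k}$.

Any finite subset of $\mathcal T_r$ can be evaluated in $r$ rounds, with a query budget that depends only on the subset.

For an instance on any Hilbert space, let $V_{r,k}$ and $V_r$ be the closures of the sets of values of these expressions. They are subspaces. By continuity, $\nabla f_y$ preserves $V_{r,k}$ for $y\in S_k$. Since every class has a holder, $\nabla f_y(V_r)\subseteq V_{r+1}$ for all $y$. Define the nonincreasing sequence
$$d_r=\Big(2\inf_{x\in V_r}[F(x)-F(w^*)]\Big)^{1/2},\qquad d_0\le1 .$$

**Step 1: a recursion.** We show that for $r\ge0$ and $m\ge1$,
$$d_{r+m+1}\le e+\sqrt{2e\,d_r},\qquad e=\sqrt\Gamma/m. \tag{7}$$
It suffices to prove this for every $e>\sqrt\Gamma/m$.

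Let $\Pi_j$ and $\Pi_{j,k}$ be the projections onto $V_j$ and $V_{j,k}$. For $y\in S_k$, the gradient $\nabla f_y(\Pi_{j,k}w)$ is orthogonal to $w-\Pi_{j,k}w$. Convexity gives
$$f_y(\Pi_{j,k}w)\le f_y(w). \tag{8}$$

Fix $j$. Put $H_j=V_j\ominus V_{j-1}$ and $z_j=(\Pi_j-\Pi_{j-1})w^*$. The maps $P_k=\Pi_{j,k}-\Pi_{j-1}$ are orthogonal projections on $H_j$, and
$$\Pi_{j,k_i}\cdots\Pi_{j,k_1}w^*=\Pi_{j-1}w^*+P_{k_i}\cdots P_{k_1}z_j .$$
By (8), convexity and the definition of $\Gamma$, there are points $q_{y,j}\in\Pi_{j-1}w^*+H_j$, with mean $\bar q_j$, such that
$$f_y(q_{y,j})\le f_y(w^*),\qquad\mathbb E_y\|q_{y,j}-\bar q_j\|^2\le m^2e^2\|z_j\|^2 .$$

Let $q_y$ be the average of $q_{y,j}$ over $j=r+2,\dots,r+m+1$, and let $\bar q=\mathbb E_yq_y\in V_{r+m+1}$. The spaces $H_j$ are mutually orthogonal and $\sum_j\|z_j\|^2\le1$. Therefore
$$f_y(q_y)\le f_y(w^*),\qquad\mathbb E_y\|q_y-\bar q\|^2\le e^2,\qquad q_y-\bar q\perp V_{r+1}. \tag{9}$$

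Let $h_y(w)=f_y(w)-f_y(w^*)-\langle\nabla f_y(w^*),w-w^*\rangle$, so that $\mathbb E_yh_y=F-F(w^*)$. Each $h_y$ is nonnegative and 1-smooth. Hence $\|\nabla h_y\|^2\le2h_y$, and $\sqrt{2h_y}$ is 1-Lipschitz. For any $x\in V_r$,
$$\begin{aligned}
\mathbb E_yh_y(q_y)&\overset{1}{\le}\mathbb E_y\langle\nabla f_y(w^*),\bar q-q_y\rangle\\
&\overset{2}{=}\mathbb E_y\langle\nabla f_y(w^*)-\nabla f_y(x),\bar q-q_y\rangle\\
&\overset{3}{\le}e\sqrt{2[F(x)-F(w^*)]}.
\end{aligned}$$
Relation 1 uses (9) and $\nabla F(w^*)=0$. Relation 2 uses (9) and $\nabla f_y(x)\in V_{r+1}$. Relation 3 uses Cauchy–Schwarz and $\|\nabla h_y(x)\|^2\le2h_y(x)$.

By the Lipschitz property and Minkowski's inequality,
$$\big(2\mathbb E_yh_y(\bar q)\big)^{1/2}\le e+\big(2\mathbb E_yh_y(q_y)\big)^{1/2}.$$
Taking the infimum over $x$ proves (7).

**Step 2: solving the recursion.** Put $g=\sqrt\Gamma$. Using (7) with $m=1$ and $1+\sqrt8\le4$, induction gives $d_{2i}\le4g\cdot g^{-2^{-i}}$. For $i_0=\lceil\log_2\log_2(2/\Gamma)\rceil$ this yields $d_{2i_0}\le8g$.

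Now apply (7) with $m=2,4,\dots,2^n$ in turn. Since $1+\sqrt{32}\le8$, each application leaves $d\le8g/m$. Together they use at most $3\cdot2^n$ rounds.

Let $R\ge4i_0+6$, and take the largest $n\ge0$ with $3\cdot2^n\le R/2$. Then $2^n>R/12$ and $2i_0+3\cdot2^n\le R-2$. Thus every instance on every Hilbert space satisfies
$$\inf_{t\in\mathcal T_{R-2}}[F(t)-F(w^*)]\le4608\,\Gamma/R^2. \tag{10}$$

**Step 3: one finite list suffices.** Enumerate $\mathcal T_{R-2}$ as $t_1,t_2,\dots$. Suppose that for every $n$ there is a recentered instance $(f^n_y)$ on some $\mathbb R^{d(n)}$ on which $t_1,\dots,t_n$ all have error above $5000\Gamma/R^2$.

Fix a nonprincipal ultrafilter, and take all limits along it. The bounded sequences $(x_n)$ with $x_n\in\mathbb R^{d(n)}$, modulo those with $\lim\|x_n\|=0$, form a Hilbert space with inner product $\lim\langle x_n,x_n'\rangle$ [15].

Define $f_y((x_n))=\lim f_y^n(x_n)$. This is well defined, because recentered losses are uniformly bounded and uniformly Lipschitz on bounded sets. The inequalities
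$$0\le f^n_y(x')-f^n_y(x)-\langle\nabla f^n_y(x),x'-x\rangle\le\tfrac12\|x'-x\|^2$$
pass to the limit. So $f_y$ is convex and 1-smooth, with gradient $(\nabla f_y^n(x_n))$. The sequence of minimizers is a minimizer of norm at most 1.

The value of each expression in this instance is the sequence of its values. Every $t_i$ therefore has error at least $5000\Gamma/R^2$, which contradicts (10).

Hence one finite list contains a point of error at most $5000\Gamma/R^2$ for every instance. The last round evaluates $F$ on the list and selects the best point. ∎

### A.4 Proof of Proposition 3.5

Every $P_kz$ lies on the sphere with center $z/2$ and radius $1/2$.

**(a)** Fix $k$. Take $q_y=P_kz$ for $y\in S_k$. For any other $y$, take $q_y=P_lz$ with $l$ a holder of $y$. The spread is at most
$$\mathbb E_y\|q_y-P_kz\|^2\le1-p(S_k)\le\mathrm{EMD}_k/2 .$$

**(b)** Take $q_y=\mathbb E[P_kz\mid y]$. Conditioning on $y$ is adjoint to conditioning on $k$, so it also has norm $\rho$ on mean-zero functions. Applying this in each coordinate of $H$ gives
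$$\mathbb E_y\|q_y-\bar q\|^2\le\rho^2\,\mathbb E\|P_kz-z/2\|^2=\rho^2/4 .$$

**(c)** We use an eigenspace embedding, in the spirit of the treatment of edge-transitive graphs in [16]. Note that $\rho>0$, since no client holds every class.

Let $M$ be conditional expectation given $k$, acting on mean-zero functions of $y$. Let $e_1,\dots,e_n$ be an orthonormal basis of the eigenspace of $M^*M$ for the eigenvalue $\rho^2$. Put
$$\varphi_y=n^{-1/2}(e_i(y))_{i\le n},\qquad\xi_k=\mathbb E[\varphi_y\mid k].$$
Then $\mathbb E_y\varphi_y=0$, $\mathbb E_y\|\varphi_y\|^2=1$ and $\mathbb E\langle\xi_k,\varphi_y\rangle=\rho^2$.

The symmetry group preserves the eigenspace, so it acts on the vectors $\varphi_y$ and $\xi_k$ by common orthogonal maps. By transitivity, $\langle\xi_k,\varphi_y\rangle=\rho^2$ whenever $y\in S_k$. Averaging over $y\in S_k$ gives $\|\xi_k\|=\rho$.

Let $H=\mathbb R\oplus\mathbb R^n$, $z=(1,0)$, $\eta=\rho/\sqrt3$ and $v_y=(\eta,\varphi_y)$. Let $P_k$ be the projection onto $\operatorname{span}\{v_y:y\in S_k\}$. A vector $(t\eta,u)$ in this span satisfies $\langle\xi_k,u\rangle=t\rho^2$. Hence $\|u\|\ge\sqrt3\,|t\eta|$, and it follows that $\|P_kz\|\le1/2$.

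Every holder's projection fixes $v_y$, and projections do not increase norms. So every $q_y\in\operatorname{conv}O_y$ satisfies
$$\langle v_y,q_y\rangle=\eta,\qquad\|q_y\|\le1/2 .$$
The norm bound is the step that fails for affine hulls. We conclude that
$$\mathbb E_y\langle(0,\varphi_y),q_y-\bar q\rangle=\mathbb E_y\langle v_y-\eta z,q_y\rangle=\eta(1-\langle z,\bar q\rangle)\ge\eta/2 .$$
By Cauchy–Schwarz, the spread is at least $\eta^2/4=\rho^2/12$.

**(d)** Let $\mathbb E_t$ denote expectation over $x\in\{0,1\}^m$ with independent Bernoulli$(t)$ coordinates. Let $H$ be the space of real functions on $\{0,1\}^m$, with
$$\|w\|^2=\int_0^1\frac{\mathbb E_t[w(x)^2]}{\pi\sqrt{t(1-t)}}\,dt .$$
Let $z\equiv1$, which is a unit vector. For each $k$, choose $j(k)$ with $S_k\cap G_{j(k)}=\emptyset$. Let $P_k$ be multiplication by the indicator of $x_{j(k)}=0$.

Take any $q_y$ in the affine hull of $O_y$. Each $q_y$, and hence $\bar q$, equals 1 at the all-zeros point and 0 at the all-ones point. If $y\in G_j$, then no holder $k$ of $y$ has $j(k)=j$, so $q_y$ does not depend on $x_j$.

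Let $y_j\in G_j$ minimize $\|q_y-\bar q\|$ over $G_j$. Differentiating the product measure, as in the Margulis–Russo formula, gives
$$\frac d{dt}\mathbb E_t\bar q=\sum_j\mathbb E_t\Big[\bar q\,\frac{x_j-t}{t(1-t)}\Big]=\sum_j\mathbb E_t\Big[(\bar q-q_{y_j})\frac{x_j-t}{t(1-t)}\Big].$$
Integrating over $t$ and applying Cauchy–Schwarz,
$$1\le\sum_j\int_0^1\frac{\big(\mathbb E_t(\bar q-q_{y_j})^2\big)^{1/2}}{\sqrt{t(1-t)}}\,dt\le\pi\sum_j\|\bar q-q_{y_j}\|\le\pi\Big(\sum_j\frac1{p(G_j)}\Big)^{1/2}\big(\mathbb E_y\|q_y-\bar q\|^2\big)^{1/2}.$$
This is the stated bound. ∎

### A.5 Proofs of Table 2 and Proposition 2.1

**Private partition.** Let each exclusive set have mass $\varepsilon$. A client's label distribution equals $2p$ on its own exclusive set, 0 on the other's, and $p$ elsewhere. So $\mathrm{EMD}=2\varepsilon$. Proposition 3.5(a) gives the upper bound. Part (d), applied to the two exclusive sets, gives $\Gamma\ge\varepsilon/(2\pi^2)\ge\mathrm{EMD}/40$.

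**Cyclic partition.** Put $n=C-s$ and $\varepsilon=n/C=\mathrm{EMD}/2$. For a mean-zero function, the sum over a client's classes is minus the sum over its $n$ missing classes. The triangle inequality gives $\rho\le\min\{1,n/s\}\le2\varepsilon$. Part (b) then gives the upper bound.

For the lower bound, put $L=\lceil n/2\rceil$. Cut the cycle into $m=\lceil C/L\rceil\le3/\varepsilon$ arcs whose lengths differ by at most one. Each arc has length at most $L$ and mass at least $1/(2m)$. A client misses $n\ge2L-1$ consecutive classes, so it misses a whole arc. Part (d) gives
$$\Gamma\ge\frac1{2\pi^2m^2}\ge\frac{\mathrm{EMD}^2}{711}.$$

**The $s$-class partition.** The variance formula for sampling without replacement gives
$$\rho^2=\frac{C-s}{s(C-1)}\in\Big[\frac{\mathrm{EMD}}{2s},\frac{\mathrm{EMD}}s\Big].$$
Parts (b) and (c) give the last row of Table 2. Since $s(C-s)\ge C-1$, we also have $\Gamma\ge1/(12s^2)$. Theorem 3.1 now yields Proposition 2.1(a).

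**Quadratic lower bound.** Split the classes into $s+1$ groups, each of mass at least $1/(2s+2)$. Every client misses a group. Part (d) gives affine spread at least $1/(8\pi^2s^2)$. Remark 3.4 gives the bound, since $160\pi^2<1600$.

**Quadratic upper bound.** Nesterov's method, in the form of [17, Theorem 4.4], has error at most $2\lambda D^2/(n+1)^2$ after $n$ steps from the origin. Each step evaluates one gradient and forms linear combinations with fixed coefficients. For quadratics, each step is therefore an affine map of the state. Linearity is exploited for local SGD on quadratics in [18] as well.

From a public state, run $s$ steps, using $\nabla f_{y_i}$ in place of $\nabla F$ at step $i$. Suppose that $y_1,\dots,y_s$ are independent with law $p$. By induction on the steps, the expected final state is exactly the state after $s$ steps on $F$.

Every sequence $(y_1,\dots,y_s)$ is held in full by some client. In one round, each client runs all sequences that it holds, using at most $s^{s+1}$ queries. The expectation is then computed from the published results. So $R$ rounds reproduce $sR$ steps of Nesterov's method, which proves Proposition 2.1(b). ∎

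### A.6 Proof of Proposition 4.1

Fix a configuration. The orbits of the old classes are unchanged. The variance in (1) equals $\min_w\mathbb E_y\|q_y-w\|^2$. Discarding the new terms shows that the new spread is at least $1-\theta$ times the old one.

Conversely, the orbit of a new class contains every old orbit. Given points $q_y$ for the old classes, we may therefore assign their mean to every new class. This multiplies the variance by exactly $1-\theta$. Taking the infimum over the points and the supremum over configurations completes the proof. ∎
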